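# High order inverse mapping theorems in L^∞ and other nonsmooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** – Frankowska's high order inverse mapping theorem concerns set-valued maps with closed graph from a complete metric space to a uniformly smooth Banach space. We prove it for every target that is a quotient of $Z\times\mathcal B$, where $Z$ has a Gâteaux smooth norm and $\mathcal B$ is a space of bounded measurable functions with values in a uniformly smooth space. This covers all separable spaces, all reflexive spaces, and $L^p$ of a σ-finite measure for $1\le p\le\infty$. For quotients of $\mathcal B$ alone, in particular for $L^\infty$, a weaker form of the assumptions is necessary and sufficient for Hölder regularity of the inverse. The main tool is a nonlinear control measure theorem for variations. Some restriction on the target is needed: the theorem fails in $\ell_2(\ell_\infty)$, in $\ell_\infty(\ell_1)$ and in nonseparable $\ell_1$ spaces.

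*Key words:* Control measure, high order inverse, Hölder metric regularity, open mapping principle, variation of set-valued map.

*Classification A.M.S.:* 49 J 53, 47 J 07, 46 E 30, 28 A 12.

## 1. INTRODUCTION

Let $G$ be a set-valued map with closed graph from a complete metric space $(X,d)$ to a real Banach space $Y$ with closed unit ball $B$. Fix $y_0\in G(x_0)$ and a real number $k\ge1$. Write $B_h(x)$ for closed balls and put
$$\Gamma_\delta=\operatorname{Graph}(G)\cap\big(B_\delta(x_0)\times B_\delta(y_0)\big).$$
We call $G$ *regular of order $k$* at $(x_0,y_0)$ if for some $L,\delta>0$
$$\forall (x,y)\in\Gamma_\delta,\quad\forall b\in B_\delta(y_0),\qquad \operatorname{dist}(x,G^{-1}(b))\le L\|y-b\|^{1/k}.$$

Frankowska [9], [10] studied this property by means of the contingent variation $G^{(1)}$ and the $k$-th order variation $G^k$, which are recalled in Section 2. Her High Order Inverse Function Theorem [10, Theorem 7.2] gives regularity of order $k$ under three assumptions:

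1. $Y$ is uniformly smooth;
2. near $(x_0,y_0)$, the closed convex hulls of a bounded part of $G^{(1)}(x,y)$ contain a fixed ball, up to a fixed compact set;
3. $0\in\operatorname{Int}\overline{co}\,G^k(x_0,y_0)$.

The convex hulls make the last two assumptions accessible to separation arguments, and the first assumption is what permits their use. It excludes $L^1$, spaces of continuous functions and $L^\infty$, where pointwise constraints of control problems take their values.

Criteria without convex hulls need no smoothness; see [10, Theorem 6.1], its global form due to Ivanov and Zlateva [14], and Ioffe's monograph [13]. Frankowska and Quincampoix [11] continued the study of Hölder regularity through high order variations. Roubal [22] recently obtained anisotropic estimates at a fixed base point for finite dimensional targets. We know of no earlier theorem that derives regularity from assumptions 2 and 3 when $Y=L^\infty$.

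There is a real obstruction in that case. The convexified theorems which do not involve $G^k$, namely [10, Theorems 6.5 and 7.1], become false for $Y=\ell_\infty$ (Example 6.1). We show that Theorem 7.2 nevertheless remains true there. The reason is that the limit defining $G^k$, which is taken one direction at a time, automatically acquires some uniformity in $L^\infty$. Given a tolerance, there is a finitely additive probability $\mu$ such that all functions in the unit ball whose support has small $\mu$-measure can be followed at once, within that tolerance. What remains can be measured by a smooth function built from $\mu$.

Let $\mathcal B(\Sigma;E)$ be the space of bounded measurable functions with separable range in a uniformly smooth space $E$. Our results are the following.

1. If $Y$ is a quotient of $Z\times\mathcal B(\Sigma;E)$, with $Z$ Gâteaux smooth, then assumptions 2 and 3 imply regularity of order $k$. Assumption 3 may be weakened to the triviality of the polar cone of $G^k(x_0,y_0)$ (Theorem 5.1).
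2. If $Y$ is a quotient of $\mathcal B(\Sigma;E)$, then this polar condition and a $k$-th order relaxation of assumption 2 are together *necessary and sufficient* for regularity of order $k$ (Theorem 5.2).
3. Assumption 1 cannot simply be deleted. Among the spaces $\ell_p(\ell_q)$, $1\le p,q\le\infty$, assumptions 2 and 3 always imply regularity except when $p<\infty=q$ or $(p,q)=(\infty,1)$ (Corollary 6.4).

Frankowska's theorem is contained in the case where the underlying measurable space is a single point. We do not describe all the Banach spaces in which her theorem holds, and our proof gives no explicit value of $L$.

Several ideas are borrowed. The concatenation of variations, the use of Ekeland's principle on the graph and the final iteration come from [10]. Uniformity of tangent directions was introduced as a hypothesis by Krastanov and Ribarska [18] (see also [4]), and compactness conditions for tangent cones go back to Borwein and Strójwas [5]. The linear models for Section 3 are the theorems of Phillips [20], Grothendieck [12], Bartle, Dunford and Schwartz [2] and Rosenthal [21]. The last step of that section adapts arguments of Kalton and Roberts [16] and Kelley [17], in the form given by Jech [15].

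Section 2 attaches to $G$ a sequence of functions that measure how well a direction can be followed. Section 3 proves the control measure theorem, and Section 4 constructs the smooth function. The inverse mapping theorems are proved in Section 5. Section 6 contains the counterexamples.

## 2. VARIATIONS AND THEIR DEFECTS

For $(x,y)\in\operatorname{Graph}(G)$ and $h>0$ set
$$V_h(x,y)=\frac{G(B_h(x))-y}{h^k}.$$

**DEFINITION 2.1** ([10]). – *A vector $v$ belongs to $G^{(1)}(x,y)$ if there are $h_n\to0+$ and $v_n\to v$ with $y+h_nv_n\in G(B_{h_n}(x))$. It belongs to $G^k(x_0,y_0)$ if $\operatorname{dist}(v,V_h(x,y))\to0$ as $h\to0+$ and $(x,y)\to(x_0,y_0)$ in the graph of $G$.*

We shall use the polar condition
$$G^k(x_0,y_0)^+:=\{p\in Y^*\mid \langle p,v\rangle\ge0\ \text{ for all } v\in G^k(x_0,y_0)\}=\{0\}.\tag{P}$$
It holds whenever $0\in\operatorname{Int}\overline{co}\,G^k(x_0,y_0)$.

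For an integer $j\ge1$ and $v\in Y$ define
$$e_j^+(v)=\sup\Big\{\tfrac1t\operatorname{dist}\big(y+tv,\;G(B_{jt^{1/k}}(x))\big)\ \Big|\ (x,y)\in\Gamma_{1/j},\ 0<t\le\tfrac1j\Big\}.$$
The *defect* of $v$ is $e_j(v)=\max\{e_j^+(v),e_j^+(-v)\}$.

**LEMMA 2.2.** – *The defects have the following properties.*

(i) $e_j(0)=0$, $\ e_j(-v)=e_j(v)$, $\ 0\le e_{j+1}\le e_j$ *and* $|e_j(v)-e_j(v')|\le\|v-v'\|$.

(ii) *For all integers $j,m\ge1$ and every $R\ge1$ there is an integer $j'=j'(j,m,R)\ge j$ such that*
$$e_{j'}\Big(\sum_{i=1}^m\lambda_iv_i\Big)\le\sum_{i=1}^m|\lambda_i|\,e_j(v_i)\qquad\text{whenever }|\lambda_i|\le R,\ \|v_i\|\le R.$$

(iii) *If* (P) *holds, then $e_j\to0$ pointwise, and uniformly on compact sets.*

*Remark.* – The index $j'$ depends on the number $m$ of terms. So (ii) does not allow us to pass to convex hulls, and the $e_j$ cannot be treated as seminorms. This is why the linear theorems quoted in the introduction do not apply directly.

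*Proof.* – Statement (i) follows from the definition. In particular $e_j^+(v)\le\|v\|$.

It suffices to prove (ii) for $e_j^+$ and $\lambda_i\ge0$. Choose $j'\ge\max\{jR,\,mjR^{1/k}\}$ so large that
$$\frac1{j'}+mj\Big(\frac R{j'}\Big)^{1/k}\le\frac1j,\qquad \frac{1+mR(2R+1)}{j'}\le\frac1j .$$
Let $(x^0,y^0)\in\Gamma_{1/j'}$, $0<t\le1/j'$ and $0<\eta<1$. Using the definition of $e_j^+(v_i)$ with $\lambda_it$ in place of $t$, choose successively points $(x^i,y^i)$ of the graph with
$$d(x^i,x^{i-1})\le j(\lambda_it)^{1/k},\qquad\|y^i-y^{i-1}-t\lambda_iv_i\|\le t\lambda_i\big(e_j^+(v_i)+\eta\big).$$
If $\lambda_i=0$, we do not move. Since $\|y^i-y^{i-1}\|\le tR(2R+1)$, the choice of $j'$ keeps all these points in $\Gamma_{1/j}$, so each step is legitimate. Moreover $d(x^m,x^0)\le j't^{1/k}$. Adding the errors and letting $\eta\to0$ gives (ii).

By what precedes, $\{v\mid e_j^+(v)\to0\}$ is a closed convex cone. It contains $G^k(x_0,y_0)$, as one sees by taking $h=t^{1/k}$. By (P) and the separation theorem it equals $Y$. The $e_j$ are 1-Lipschitz, so the convergence is uniform on compact sets. □

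## 3. A CONTROL MEASURE FOR THE DEFECTS

Let $\Sigma$ be a σ-algebra on a nonempty set $\Omega$ and let $E$ be a Banach space. We denote by $\mathcal B(\Sigma;E)$ the Banach space of bounded $\Sigma$-measurable functions $v:\Omega\to E$ with separable range, under the supremum norm.

The *support* of $v$ is $S(v)=\{\omega\mid v(\omega)\ne0\}$. Functions are *disjoint* if their supports are pairwise disjoint. The pointwise sum of a bounded disjoint sequence again belongs to $\mathcal B(\Sigma;E)$.

A *mean* is a positive linear functional $f\mapsto\int f\,d\mu$ on $\mathcal B(\Sigma;\mathbf R)$ with $\int1\,d\mu=1$. We write $\mu(A)=\int 1_A\,d\mu$.

Throughout this section, $(e_j)$ is any sequence of functions on $\mathcal B(\Sigma;E)$ that satisfies (i) and (ii) of Lemma 2.2 and tends to zero pointwise. No smoothness of $E$ is required.

**THEOREM 3.1.** – *For every $\varepsilon>0$ there exist an integer $j$, a mean $\mu$ and $\theta\in\,]0,1]$ such that*
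$$\|v\|\le1,\quad\mu(S(v))<\theta\quad\Longrightarrow\quad e_j(v)\le\varepsilon.$$

We first prove two lemmas.

**LEMMA 3.2.** – *There is no disjoint sequence $(u_n)$ in the unit ball with $\inf_n e_n(u_n)>0$.*

*Proof.* – Suppose that $e_n(u_n)>\varepsilon>0$ for all $n$. Label the nonempty finite sequences $s$ of positive integers by distinct integers $n(s)$, and write $u_s=u_{n(s)}$. For such an $s$, and for $\alpha\in\mathbf N^{\mathbf N}$, put
$$w_s=\sum_{l=1}^{|s|}u_{s|l},\qquad v_\alpha=\sum_{l=1}^\infty u_{\alpha|l},$$
where $\alpha|l$ is the initial segment of length $l$ and the sums are pointwise. All these functions lie in the unit ball.

The sets $D_j=\{\alpha\mid e_j(v_\alpha)\le\varepsilon/4\}$ cover $\mathbf N^{\mathbf N}$. By Baire's theorem, some $D_j$ is dense in the set of extensions of some nonempty finite sequence $s_0$. Fix an integer $m\ge4/\varepsilon$ and let $j_1=j'(j,m,1)$.

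Let $s$ be equal to $s_0$ or extend it. For $i=1,\dots,m$ choose $\alpha_i\in D_j$ extending the concatenation $(s,i)$. The functions $v_{\alpha_i}-w_s$ are disjoint, so
$$\Big\|\frac1m\sum_{i=1}^mv_{\alpha_i}-w_s\Big\|\le\frac1m .$$
Hence $e_{j_1}(w_s)\le\varepsilon/4+1/m\le\varepsilon/2$.

Now $u_{(s_0,i)}=w_{(s_0,i)}-w_{s_0}$. With $j_2=j'(j_1,2,1)$ we get $e_{j_2}(u_{(s_0,i)})\le\varepsilon$ for every $i$. This is impossible as soon as $n(s_0,i)\ge j_2$. □

**LEMMA 3.3.** – *For every $\varepsilon>0$ there are integers $N,j$ such that, among any $N$ disjoint functions in the unit ball, at least one satisfies $e_j(v)\le\varepsilon$.*

*Proof.* – For $c>0$, call $A\in\Sigma$ *$c$-heavy* if for every $l$ there are $l$ disjoint functions in the unit ball, supported in $A$, at each of which $e_l>c$. If the lemma fails for $\varepsilon$, then $\Omega$ is $\varepsilon$-heavy.

*Claim.* If $A$ is $c$-heavy and $n,m$ are positive integers with $1/m<c$, then there is $u$ in the unit ball, supported in $A$, such that $e_n(u)>c$ and $A\setminus S(u)$ is $(c-1/m)$-heavy.

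To see this, choose disjoint $u_1,\dots,u_m$ in the unit ball, supported in $A$, with $e_n(u_i)>c$. For $w$ in the unit ball put $w^i=1_{\Omega\setminus S(u_i)}w$. Then $\|w-\frac1m\sum_iw^i\|\le1/m$. Consequently, for every $l$ and $l'=j'(l,m,1)$,
$$e_{l'}(w)\le\max_i e_l(w^i)+\frac1m .$$

Take $ml$ disjoint functions $w$ in the unit ball, supported in $A$, with $e_{l'}(w)>c$. Each has an index $i$ with $e_l(w^i)>c-1/m$, and at least $l$ of them share the same index. One index $i$ arises in this way for infinitely many $l$. Since $e_l$ decreases with $l$, the set $A\setminus S(u_i)$ is $(c-1/m)$-heavy. The claim follows.

Choose integers $m_n$ with $\sum_n1/m_n\le\varepsilon/2$. Starting from $\Omega$, apply the claim with $(n,m_n)$ for $n=1,2,\dots$, each time to the set left by the preceding step. We obtain a disjoint sequence $(u_n)$ in the unit ball with $e_n(u_n)>\varepsilon/2$. This contradicts Lemma 3.2. □

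*Proof of Theorem 3.1.* – Let $N$ and $j_0$ be given by Lemma 3.3 for $\varepsilon/3$. Put
$$j=j'(j_0,3,1),\qquad\theta=\frac1{15N^2},\qquad\mathcal V=\{v\mid\|v\|\le1,\ e_j(v)>\varepsilon\}.$$
We may assume that $\mathcal V\neq\emptyset$.

*Step 1. If $v_1,\dots,v_m\in\mathcal V$, repetitions being allowed, then some point belongs to more than $\theta m$ of their supports.*

Repeating each function $N$ times, we may assume that $m=Nn$ with $n$ an integer. Suppose that every set $I(\omega)=\{i\mid\omega\in S(v_i)\}$ has at most $\theta m$ elements.

For each $i\le m$, let $T(i)$ be the set formed by three uniform random draws from $\{1,\dots,n\}$, all draws being independent. The probability that $|\bigcup_{i\in I}T(i)|<|I|$ for some $I$ with $|I|\le\theta m$ is at most
$$\sum_{1\le s\le\theta m}\binom ms\binom ns\Big(\frac sn\Big)^{3s}\le\sum_{1\le s\le\theta m}\Big(\frac{\mathrm e^2ms}{n^2}\Big)^s\le\sum_{s\ge1}\Big(\frac{\mathrm e^2}{15}\Big)^s<1 .$$
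Fix sets $T(i)$ for which this does not happen. By Hall's marriage theorem, each $I$ with $|I|\le\theta m$ admits an injection $f_I:I\to\{1,\dots,n\}$ with $f_I(i)\in T(i)$.

Let $v_{i,c}$ be equal to $v_i$ on the measurable set $\{\omega\mid i\in I(\omega),\ f_{I(\omega)}(i)=c\}$ and to zero elsewhere. Then $v_i=\sum_{c\in T(i)}v_{i,c}$, a sum of at most three terms. By the choice of $j$, there is $c(i)$ with $e_{j_0}(v_{i,c(i)})>\varepsilon/3$.

Since $m=Nn$, some value $c$ equals $c(i)$ for at least $N$ indices $i$. The corresponding functions $v_{i,c}$ are disjoint, because the maps $f_I$ are injective. This contradicts the choice of $N$ and $j_0$.

*Step 2.* Let $C$ be the convex hull of $\{1_{S(v)}\mid v\in\mathcal V\}$. By Step 1 and approximation of the coefficients by rationals, $\sup f\ge\theta$ for all $f\in C$. Thus $C$ does not meet the open convex set
$$O=\{f\in\mathcal B(\Sigma;\mathbf R)\mid\sup f<\theta\}.$$
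Take a nonzero continuous linear functional whose supremum on $O$ does not exceed its infimum on $C$. It is positive, since $O$ is stable under subtraction of nonnegative functions. After normalization it is a mean $\mu$. As $O$ contains all constants smaller than $\theta$, we have $\mu(S(v))\ge\theta$ for every $v\in\mathcal V$. □

## 4. A SMOOTH SUBSTITUTE FOR THE NORM

From now on $E$ is uniformly smooth, that is, the derivative $J$ of its norm exists and is uniformly continuous on the unit sphere (see [6]). The space $Z$ is a Banach space, possibly $\{0\}$, whose norm is Gâteaux differentiable away from zero. Products carry the maximum norm.

**LEMMA 4.1.** – *Let $\mu$ be a mean and $0<\theta\le1$. There is a 1-Lipschitz, Gâteaux differentiable function $\Psi$ on $Z\times\mathcal B(\Sigma;E)$, with $0\le\Psi\le\|\cdot\|$, such that:*

(i) *if $\Psi(w)>1/16$, then $\|\Psi'(w)\|\ge1/2$;*

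(ii) *if $\Psi(w)\le1/16$, then $w=w'+(0,v)$ with $\|w'\|\le1/8$, $\|v\|\le\|w\|$ and $\mu(S(v))<\theta$;*

(iii) *if $Z=\{0\}$, then for all $R,M,\sigma>0$ there is $\tau\in\,]0,1]$ such that*
$$\Psi(w+\tau u)\le\Psi(w)+\tau\langle\Psi'(w),u\rangle+\tau\sigma\qquad\text{for }\|w\|\le R,\ \|u\|\le2M.$$

*Proof.* – We use the familiar exponential smoothing of a supremum. Choose $\lambda>0$ with $4\exp(-\lambda/16)<\theta$. For $w=(z,u)$ set
$$\Phi(w)=\frac12\cosh(\lambda\|z\|)+\frac12\int\cosh(\lambda\|u(\omega)\|)\,d\mu,\qquad\Psi=\frac1\lambda\log\Phi .$$
The inequalities $1\le\cosh a\le\exp|a|$ and $\cosh(a+b)\le\exp(|b|)\cosh a$ show that $0\le\Psi\le\|\cdot\|$ and that $\Psi$ is 1-Lipschitz.

The first term of $\Phi$ is Gâteaux differentiable everywhere. On $E$, the function $g(\xi)=\cosh(\lambda\|\xi\|)$ has derivative $\lambda\sinh(\lambda\|\xi\|)J(\xi/\|\xi\|)$ for $\xi\neq0$, and $0$ at the origin. This derivative is uniformly continuous on bounded sets. Hence
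$$g(\xi+\eta)-g(\xi)-\langle g'(\xi),\eta\rangle=o(\|\eta\|)$$
uniformly for bounded $\xi$. Since $\mu$ is positive, this uniform estimate can be integrated. So the second term of $\Phi$ is Fréchet differentiable, uniformly on bounded sets. It follows that $\Psi$ is Gâteaux differentiable. Statement (iii) follows from $\Phi\ge1$ and
$$\lambda\Psi(w+\tau u)-\lambda\Psi(w)\le\frac{\Phi(w+\tau u)-\Phi(w)}{\Phi(w)} .$$

For $w=(z,u)$ let $\hat w=(z/\|z\|,\ u(\cdot)/\|u(\cdot)\|)$, with the convention $0/0=0$. Then $\|\hat w\|\le1$. Since $\sinh a\ge\cosh a-1$ for $a\ge0$,
$$\langle\Psi'(w),\hat w\rangle=\frac{\sinh(\lambda\|z\|)+\int\sinh(\lambda\|u(\omega)\|)\,d\mu}{2\Phi(w)}\ge1-\exp(-\lambda\Psi(w)).$$
This gives (i).

Finally let $\Psi(w)\le1/16$ and $A=\{\omega\mid\|u(\omega)\|>1/8\}$. Both $\frac14\exp(\lambda\|z\|)$ and $\frac14\exp(\lambda/8)\mu(A)$ are at most $\exp(\lambda/16)$. Therefore $\|z\|\le1/8$ and $\mu(A)<\theta$, and (ii) holds with $v=1_Au$. □

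## 5. HIGH ORDER INVERSE MAPPING THEOREMS

Recall that $X$ is complete, that $G$ has a closed graph and that $k\ge1$. Consider the following two conditions.

**(A)** There are $\varepsilon,\rho,M>0$ and a compact set $Q\subset Y$ such that for all $(x,y)\in\Gamma_\varepsilon$
$$\rho B\subset\overline{co}\big(G^{(1)}(x,y)\cap MB\big)+Q .$$

**(A$_k$)** There are $\varepsilon,\rho,M>0$ and a compact set $Q\subset Y$ such that for all $(x,y)\in\Gamma_\varepsilon$ and $h\in\,]0,\varepsilon]$
$$\rho B\subset\overline{co}\Big(\big(G^{(1)}(x,y)\cup V_h(x,y)\big)\cap MB\Big)+Q .$$

Up to a translation of $Q$, condition (A) is assumption (30) of [10]. Clearly it implies (A$_k$). By a *quotient* of a Banach space we mean a Banach space onto which it is mapped by a bounded linear operator.

**THEOREM 5.1.** – *Let $Y$ be a quotient of $Z\times\mathcal B(\Sigma;E)$, where the norm of $Z$ is Gâteaux differentiable away from zero and $E$ is uniformly smooth. If* (A) *and* (P) *hold, then $G$ is regular of order $k$ at $(x_0,y_0)$.*

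**THEOREM 5.2.** – *Let $Y$ be a quotient of $\mathcal B(\Sigma;E)$, where $E$ is uniformly smooth. Then $G$ is regular of order $k$ at $(x_0,y_0)$ if and only if* (A$_k$) *and* (P) *hold.*

**COROLLARY 5.3.** – (a) *Theorem 5.2 applies to superreflexive spaces, to the Bochner spaces $L^\infty(\nu;E)$ with $\nu$ σ-finite and $E$ superreflexive, to $\ell_\infty(\Lambda)$ for any set $\Lambda$, and to all their quotients.*

(b) *Theorem 5.1 applies to these spaces, to separable spaces, to reflexive spaces, to $L^1(\nu)$ with $\nu$ σ-finite, and to finite products of all of them.*

*Proof.* – A superreflexive space has an equivalent uniformly smooth norm [8]. The space $L^\infty(\nu;E)$ is a quotient of $\mathcal B(\Sigma;E)$, and $\ell_\infty(\Lambda)=\mathcal B(2^\Lambda;\mathbf R)$. This proves (a).

The additional spaces in (b) are weakly compactly generated, so they have equivalent Gâteaux smooth norms [1]. Both kinds of smoothness are preserved by finite $\ell_2$-sums. Finally, $\mathcal B(\Sigma_1;E_1)\times\mathcal B(\Sigma_2;E_2)$ is a quotient of the space of $E_1\oplus_2E_2$-valued functions on the disjoint union of the two measurable spaces. □

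Regularity implies that $y_0$ is interior to $G(B_\delta(x_0))$ for every $\delta>0$. We therefore have the following necessary condition for boundary points.

**COROLLARY 5.4.** – *Assume that $Y$ is as in Theorem 5.1 and* (A) *holds, or that $Y$ is as in Theorem 5.2 and* (A$_k$) *holds. If $y_0$ is a boundary point of $G(B_\delta(x_0))$ for some $\delta>0$, then some nonzero $p\in Y^*$ is nonnegative on $G^k(x_0,y_0)$.*

The next lemma reduces both theorems to the case where no quotient is taken.

**LEMMA 5.5.** – *Let $\pi:\tilde Y\to Y$ be a bounded linear surjection between Banach spaces, let $\pi\tilde y_0=y_0$, and put $\tilde G(x)=\pi^{-1}(G(x))$. Then $\tilde G$ has a closed graph and $\tilde G^k(x_0,\tilde y_0)\supset\pi^{-1}(G^k(x_0,y_0))$. Each of* (A), (A$_k$), (P) *passes from $G$ to $\tilde G$. Regularity of order $k$ passes from $\tilde G$ to $G$.*

*Proof.* – The graph of $\tilde G$ is closed because $\pi$ is continuous. The properties in question do not change under equivalent renorming, so we give $Y$ the quotient norm. Then $\operatorname{dist}(\tilde v,\pi^{-1}S)=\operatorname{dist}(\pi\tilde v,S)$ for all $S\subset Y$. Hence the sets $V_h$ and $G^{(1)}$ associated with $\tilde G$ are the preimages of those associated with $G$, and the inclusion for $\tilde G^k$ follows.

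A functional that is nonnegative on $\pi^{-1}(G^k(x_0,y_0))$ vanishes on $\ker\pi$, and so factors through $\pi$. This transfers (P).

Suppose that $\rho B\subset\overline{co}(S\cap MB)+Q$. Choose a compact set $\tilde Q$ with $\pi\tilde Q=Q$, for instance by the Bartle–Graves selection theorem [3]. Let $a$ bound the norm on $\tilde Q$, and let $\|\tilde u\|\le\rho$. There is $\tilde q\in\tilde Q$ with $\pi(\tilde u-\tilde q)\in\overline{co}(S\cap MB)$.

Given $0<\eta<1$, take a convex combination $\sum\lambda_is_i$ of points of $S\cap MB$ at distance less than $\eta$ from $\pi(\tilde u-\tilde q)$. Lift each $s_i$ to $\tilde s_i$ of norm at most $M+1$. Then $\tilde u-\tilde q-\sum\lambda_i\tilde s_i$ is within $\eta$ of some $\tilde n\in\ker\pi$, and $\|\tilde n\|\le\rho+a+M+2$. The vectors $\tilde s_i+\tilde n$ belong to $\pi^{-1}S$ and have norm at most $M'=\rho+a+2M+3$. Thus, with $\tilde B$ the unit ball of $\tilde Y$,
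$$\rho\tilde B\subset\overline{co}(\pi^{-1}S\cap M'\tilde B)+\tilde Q .$$
Since $M'$ and $\tilde Q$ do not depend on $S$, this transfers (A) and (A$_k$).

Finally, points $y,b$ near $y_0$ have lifts with $\|\tilde y-\tilde y_0\|\le2\|y-y_0\|$ and $\|\tilde b-\tilde y\|\le2\|b-y\|$. As $\tilde G^{-1}(\tilde b)=G^{-1}(b)$, regularity passes to $G$. □

*Proof of Theorems 5.1 and 5.2.* – Suppose first that $G$ is regular of order $k$ with constant $L$, and let $0<\rho<L^{-k}$. Then $\rho B\subset V_h(x,y)$ for all $(x,y)$ in the graph near $(x_0,y_0)$ and all small $h$. This gives (P), and (A$_k$) with $M=\rho$ and $Q=\{0\}$.

We prove the two sufficiency statements together. By Lemma 5.5 we may assume that $Y=Z\times\mathcal B(\Sigma;E)$, with $Z=\{0\}$ in the case of Theorem 5.2. Put
$$W_h(x,y)=\begin{cases}G^{(1)}(x,y)&\text{for Theorem 5.1,}\\ G^{(1)}(x,y)\cup V_h(x,y)&\text{for Theorem 5.2.}\end{cases}$$

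*Step 1. Choice of constants.* Enlarge $M$ so that $Q\subset MB$. Let $Q_0$ be a finite $\rho/2$-net in $Q$ and let $F$ be its linear span. Set
$$\sigma=\rho/12,\qquad R=1+2M/\sigma .$$
For $(x,y)\in\Gamma_\varepsilon$, $0<h\le\varepsilon$ and $p\in Y^*$, the infimum of $\langle p,v+q\rangle$ over $v\in W_h(x,y)\cap MB$ and $q\in Q_0$ is at most $-\rho\|p\|/2$. Hence
$$\|p\|\ge\tfrac12\quad\Longrightarrow\quad\exists\,v\in W_h(x,y)\cap MB,\ \exists\,q\in Q_0:\quad\langle p,v+q\rangle<-2\sigma .\tag{1}$$

By Lemma 2.2, Theorem 3.1 applies to the functions $v\mapsto e_j(0,v)$. Use it with tolerance $1/(8R)$ to obtain $j_1$, $\mu$ and $\theta$. Let $\Psi$ be the function of Lemma 4.1 for this $\mu$ and $\theta$. Choose $j_2\ge j_1$ such that $e_{j_2}\le1/8$ on the compact set $F\cap RB$, and put $j=j'(j_2,2,R)$. We claim that
$$f\in F\cap RB,\quad\|w\|\le R,\quad\Psi(w)\le\tfrac1{16}\quad\Longrightarrow\quad e_j(f-w)\le\tfrac38 .\tag{2}$$
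Indeed, write $w=w'+(0,v)$ as in Lemma 4.1 (ii). Then
$$e_j(f-w)\le\|w'\|+e_{j_2}(f)+R\,e_{j_2}(0,v/R)\le\tfrac18+\tfrac18+\tfrac18 .$$

For Theorem 5.2, let $\tau$ be given by Lemma 4.1 (iii). For Theorem 5.1, put $\tau=1$. Set $C_1=\tau^{1/k-1}/\sigma$, and choose $\delta\in\,]0,1]$ so small that
$$\max\big\{\delta+C_1\delta^{1/k},\ \delta+M\delta/\sigma,\ \delta^{1/k}\big\}\le\min\{\varepsilon,1/j\}.$$

*Step 2. Descent for $\Psi$.* Let $(x,y)\in\Gamma_\delta$ and $b\in Y$, with $r=\|b-y\|\in\,]0,\delta]$. Put
$$t=\tau r,\qquad h=t^{1/k},\qquad\kappa=h/t\ge1 .$$
The space $\operatorname{Graph}(G)\times F$ is complete for the metric
$$D\big((x',y',f'),(x'',y'',f'')\big)=\max\Big\{\frac{d(x',x'')}\kappa,\ \frac{\|y'-y''\|}M,\ \frac{\|f'-f''\|}M\Big\}.$$
The function
$$\varphi(x',y',f')=r\,\Psi\Big(\frac{y'+f'-b}r\Big)$$
is continuous and nonnegative, and $\varphi(x,y,0)\le r$. Ekeland's principle [7] gives $\xi_1=(x_1,y_1,f_1)$ with $D(\xi_1,(x,y,0))\le r/\sigma$ and
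$$\varphi(\xi)\ge\varphi(\xi_1)-\sigma D(\xi,\xi_1)\qquad\text{for all }\xi .\tag{3}$$
In particular,
$$d(x,x_1)\le C_1r^{1/k},\qquad\|y_1-y\|\le Mr/\sigma,\qquad\|f_1\|\le Mr/\sigma .$$
So $(x_1,y_1)\in\Gamma_\varepsilon\cap\Gamma_{1/j}$, and $w=(y_1+f_1-b)/r$ satisfies $\|w\|\le R$. Also $h\le\varepsilon$.

We show that $\Psi(w)\le1/16$. If not, $p=\Psi'(w)$ has norm at least $1/2$. Take $v$ and $q$ as in (1) at the point $(x_1,y_1)$. There are two cases.

Suppose that $v\in G^{(1)}(x_1,y_1)$. There are $h_n\to0+$, $v_n\to v$ and $x^n\in B_{h_n}(x_1)$ with $y_1+h_nv_n\in G(x^n)$. For $\xi^n=(x^n,\,y_1+h_nv_n,\,f_1+h_nq)$ we have $D(\xi^n,\xi_1)\le h_n(1+o(1))$. Since $\Psi$ is Lipschitz and Gâteaux differentiable,
$$\varphi(\xi^n)-\varphi(\xi_1)=h_n\langle p,v+q\rangle+o(h_n).$$
Now (3) yields $\langle p,v+q\rangle\ge-\sigma$, contrary to (1).

Otherwise we are in the case of Theorem 5.2 and $v\in V_h(x_1,y_1)$. Then $y_1+tv\in G(x')$ for some $x'\in B_h(x_1)$. The point $\xi=(x',\,y_1+tv,\,f_1+tq)$ satisfies $D(\xi,\xi_1)\le t$. By Lemma 4.1 (iii),
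$$\varphi(\xi)-\varphi(\xi_1)=r\big[\Psi(w+\tau(v+q))-\Psi(w)\big]\le t\big(\langle p,v+q\rangle+\sigma\big)<-\sigma t .$$
This contradicts (3).

*Step 3. Correction by high order variations.* We have $(b-y_1)/r=f_1/r-w$ with $f_1/r\in F\cap RB$. By (2), the defect $e_j$ of this vector is at most $3/8$. Since $(x_1,y_1)\in\Gamma_{1/j}$ and $r\le1/j$, there is a point $(x_2,y_2)$ of the graph with $d(x_1,x_2)\le jr^{1/k}$ and $\|b-y_2\|\le r/2$. With $C=C_1+j$ we have thus obtained
$$d(x,x_2)\le C\|b-y\|^{1/k},\qquad\|b-y_2\|\le\tfrac12\|b-y\| .\tag{4}$$

*Step 4. Iteration.* Put $L=C/(1-2^{-1/k})$. Choose $\delta'>0$ with $3\delta'\le\delta$ and $\delta'+L(2\delta')^{1/k}\le\delta$. Start from $(x,y)\in\Gamma_{\delta'}$ and $b\in B_{\delta'}(y_0)$, and apply (4) repeatedly, stopping if $b$ is reached. All the points produced stay in $\Gamma_\delta$. Their second components tend to $b$. Their first components form a Cauchy sequence, whose limit lies within $L\|b-y\|^{1/k}$ of $x$. The graph being closed, this limit belongs to $G^{-1}(b)$. □

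## 6. COUNTEREXAMPLES

In this section $X=\{x_0\}$ and $G(x_0)=K$, a closed subset of $Y$. Then $V_h(x_0,y)=(K-y)/h^k$, and $G^{(1)}(x_0,y)$ is the contingent cone to $K$ at $y$. For every $k$, the variation $G^k(x_0,y_0)$ is Clarke's tangent cone. The map $G$ is regular only at interior points of $K$.

Call a seminorm $q\le\|\cdot\|$ *rough* if for every $y$ there is $v\in B$ such that
$$q(y\pm sv)\ge q(y)+s\qquad\text{for all }s\ge0\text{ and both signs.}\tag{5}$$
Two classical nowhere differentiable functions (see [19]) have this property.

- The norm of $\ell_1(\Lambda)$, with $\Lambda$ uncountable. Take for $v$ a unit coordinate vector outside the support of $y$.
- The seminorm $q(y)=\limsup_n|y_n|$ on $\ell_\infty$. Choose $n_1<n_2<\cdots$ with $|y_{n_i}|\to q(y)$. Put $v_{n_i}=(-1)^i\operatorname{sgn}y_{n_i}$, with $\operatorname{sgn}0=1$, and let the other coordinates of $v$ vanish.

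**EXAMPLE 6.1.** – Let $K=\{y\in\ell_\infty\mid\limsup_n|y_n|\ge1\}$. If $y\in K$, $u\in B$ and $v$ is as in (5), then $y+t(u\pm v)\in K$ for all $t>0$. Therefore $B\subset co(S\cap2B)$ both for $S=G^{(1)}(x_0,y)$ and for $S=V_h(x_0,y)$, $h>0$. Yet $K$ has boundary points. So Theorems 6.5 and 7.1 of [10] do not extend to $\ell_\infty$, and (P) cannot be omitted from our theorems even when $Q=\{0\}$.

The other examples rest on one construction. Let $q_j\le\|\cdot\|$ be seminorms on $Y$, let $\|c\|=1$, and put $\delta_j=1/(j+3)$. Define
$$\varphi_j(y)=q_j(y-2^{-j}c)+\delta_j\|y-2^{-j}c\|,\qquad H_j=\{\varphi_j<\delta_j2^{-j-2}\},\qquad K=Y\setminus\bigcup_{j\ge1}H_j .$$
The set $\{\varphi_j\le\delta_j2^{-j-2}\}$ lies in the closed ball of center $2^{-j}c$ and radius $2^{-j-2}$. These balls are pairwise disjoint, do not contain $0$, and accumulate only at $0$. Thus $K$ is closed and $y_0=0$ is a boundary point of $K$.

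**LEMMA 6.2.** – *Assume that $q_j\to0$ pointwise, and that for all $j$ and $y$ there is $v\in B$ with $q_j(y+sv)\ge q_j(y)+s$ for all $s\ge0$. Then $G^k(x_0,0)=Y$ for every $k\ge1$. If moreover each $q_j$ is rough, then* (A) *holds with $Q=\{0\}$.*

*Proof.* – Fix $u\in Y$. Suppose that $y\in K$, $t>0$ and $y+tu\in H_j$. Then
$$\varphi_j(y+tu)\ge\delta_j2^{-j-2}-t\big(q_j(u)+\delta_j\|u\|\big).$$
By assumption, there is a ray from $y+tu$, with direction in $B$, along which $\varphi_j$ increases at rate at least $3/4$. The point of this ray where $\varphi_j=\delta_j2^{-j-2}$ belongs to $K$. Hence
$$\operatorname{dist}(y+tu,K)\le\tfrac43\,t\big(q_j(u)+\delta_j\|u\|\big).$$
As $y\to0$ and $t\to0$, the index $j$ necessarily tends to infinity. So $u\in G^k(x_0,0)$. In particular $G^{(1)}(x_0,0)=Y$.

Assume now that the $q_j$ are rough, and let $0\ne y\in K$. Some neighborhood of $y$ meets at most one of the sets $H_j$. If it meets none, then $G^{(1)}(x_0,y)=Y$. If it meets $H_j$, take $v$ as in (5) for $q_j$ at $y-2^{-j}c$. For $\|u\|\le1/2$ and $t>0$,
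$$\varphi_j(y+t(u\pm v))\ge\varphi_j(y)+t\big(1-\tfrac12-\tfrac32\delta_j\big)\ge\varphi_j(y).$$
So $u\pm v\in G^{(1)}(x_0,y)$. In all cases $\frac12B\subset co\big(G^{(1)}(x_0,y)\cap\frac32B\big)$. □

**THEOREM 6.3.** – *Let $Y$ be one of the spaces $\ell_1(\Lambda)$ with $\Lambda$ uncountable, $\ell_p(\ell_\infty)$ with $1\le p<\infty$, or $\ell_\infty(\ell_1)$. There is a map with closed graph and values in $Y$ which satisfies* (A) *and $G^k(x_0,y_0)=Y$ for all $k\ge1$, and which is not regular of any order at $(x_0,y_0)$.*

*Proof.* – In $\ell_1(\Lambda)$, choose disjoint uncountable sets $\Lambda_j\subset\Lambda$ and put $q_j(y)=\sum_{\gamma\in\Lambda_j}|y_\gamma|$. In $\ell_p(\ell_\infty)$, put $q_j(y)=\limsup_n|y_{j,n}|$, where $j$ is the outer index. These seminorms are rough and tend to zero pointwise, so Lemma 6.2 applies.

For the last space it suffices, by Lemma 5.5, to map $\ell_\infty(\ell_1)$ onto $\ell_1([0,1])$. Identify $\ell_1$ with the space of measures carried by the rationals of $[0,1]$, and fix a free ultrafilter on $\mathbf N$. Send a bounded sequence of such measures to the atomic part of its weak-$*$ limit along the ultrafilter. This is a bounded linear operator into $\ell_1([0,1])$. It is onto: every atomic measure is the weak-$*$ limit of a bounded sequence obtained by moving its atoms to nearby rationals. □

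Together with Corollary 5.3, this settles the case of mixed norm sequence spaces.

**COROLLARY 6.4.** – *Let $1\le p,q\le\infty$ and $k\ge1$. Theorem 7.2 of* [10] *remains valid for $Y=\ell_p(\ell_q)$ if and only if $p,q<\infty$, or $p=\infty$ and $q>1$.*

Finally, (A$_k$) cannot replace (A) in Theorem 5.1, even for a separable target.

**EXAMPLE 6.5.** – Let $Y=\ell_1$, with unit vector basis $(a_n)$. Use the above construction with $c=a_1$ and $q_j(y)=\sum_{n>j}|y_n|$. The first part of Lemma 6.2 applies with $v=(\operatorname{sgn}y_{j+1})a_{j+1}$, so (P) holds.

Fix $y\in K$, $t>0$ and $\|u\|\le1/4$, and set $y^\pm=y+t(u\pm a_n)$ with $n\ge2$. For $j<n$,
$$\varphi_j(y^\pm)\ge\varphi_j(y)+t-2|y_n|-\tfrac14t-\tfrac5{16}t .$$
For $j\ge n$ we have $H_j\subset2^{1-n}B$, whereas $\|y^\pm\|\ge\frac34t-|y_n|$. Hence $y^\pm\in K$ for all large $n$. It follows that
$$\tfrac14B\subset co\big(V_h(x_0,y)\cap\tfrac54B\big)\qquad\text{for all }y\in K,\ h>0 .$$
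Thus (A$_k$) and (P) hold for every $k\ge1$, although $G$ is not regular at $(x_0,0)$.
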